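# Lower bounds for concurrent Gaussian elimination over noncommutative rings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The concurrent program extracted by Berger, Seisenberger, Spreen and Tsuiki for inverting an $n\times n$ matrix runs races of $n,n-1,\ldots,1$ threads and does not use commutativity. We compare it with all programs that use only ring operations and a partial inverse and that succeed on the same real block matrices, of every block size. For these programs, races can be saved only at the cost of merging consecutive ones and multiplying their sizes. Thus $n$ threads are necessary, and a single race needs $n!$. If the input is merely known to have some pivot order, such programs need $2^{n-O(\log n)}$ threads. Over skew fields we show that $n$ threads are necessary provided the polynomials being inverted are homogeneous.

## 1. Introduction

A program extracted from a constructive proof inherits the generality of that proof. If the proof refers to a structure only through a few axioms, the program works for every implementation of them. One can therefore ask whether an extracted program is the best one that the axioms permit.

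Concurrent Fixed Point Logic, CFP [4], extends the system IFP [3] by operators whose realizers race several threads, in the manner of McCarthy's amb [13]. In [2] it was applied to the inversion of real matrices, with one race for each pivot. This led to two additions to the logic: races of $n$ threads, and a monadic operator for running races in succession. It is observed in [2] that the general rule merging two races of $n$ threads needs $n^2$ threads. That leaves open how many threads inversion itself needs, since a different algorithm might test entirely different quantities.

Over a commutative ring one thread suffices, because one can invert the determinant. For real block matrices with a transposition operation, the formula $(A^TA)^{-1}A^T$ also avoids pivoting [16]. The proof in [2] uses neither commutativity nor transposition. It needs only the ring operations and an inversion routine that may diverge on non-invertible arguments. We call programs with this interface *generic*.

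We determine exactly which sequences of race sizes allow a generic program to invert all the real block matrices, of arbitrary block size, on which the program of [2] is guaranteed to succeed. Up to idle races and spare threads, they arise from $n,n-1,\ldots,1$ by multiplying neighbouring terms. Hence both additions made in [2] are justified at this level of generality. The bound of $n$ threads persists if every pivot candidate is promised to be zero or invertible. In the other direction, admitting every matrix with a block decomposition $PA=LU$ raises the bound to at least $\binom n{\lfloor n/2\rfloor}$, however many races are run. For skew fields we obtain the bound $n$ under a homogeneity assumption on the program.

The closest earlier results concern single expressions. Reutenauer [14] proved that the inverse of a matrix of noncommuting variables requires $n$ nested inversions, and Hrubeš and Wigderson [12] deduced an exponential bound on formula size. Volčič [15] showed that a noncommutative rational function can have a larger domain than any one expression for it. To count threads we need to know *which* submatrices an expression requires to be invertible. Like Helton, Klep and Volčič [11], we study the irreducible factors of determinants of matrix evaluations, though our argument does not rely on their theorems. Hierarchies of parallelism for Boolean functions are studied in [7].

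Sect. 2 recalls CFP and defines generic programs, and Sect. 3 turns such programs into trees. Sect. 4 contains the algebra of block matrices. The bounds for block matrices are proved in Sect. 5 and the bound for skew fields in Sect. 6. Our metatheory is classical.

## 2. Concurrent fixed point logic

Programs are terms of a lambda calculus with constructors, case analysis, recursion and strict application. They denote elements of a Scott domain $D$, and an element is *defined* if it differs from $\bot$. Weak head reduction is deterministic, preserves denotations, and reaches a weak head normal form exactly for the closed programs with defined denotation [4, Lemma 2]. For this reduction $\mathbf{Amb}$ is an ordinary constructor.

We need three operators from [2, Sect. 4].

- For non-computational $B$, an element realizes $Q|_B$ if it is defined whenever $B$ holds and realizes $Q$ whenever it is defined.
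- A realizer of $\downdownarrows_t(Q)$ is a *race* $\mathbf{Amb}(a_1,\ldots,a_m)$ with $1\le m\le t$. At least one *thread* $a_i$ is defined, and every defined thread realizes $Q$.
- $\downdownarrows_t^*(Q)$ is the least fixed point of $X\mapsto\downdownarrows_t(Q\lor X)$. A defined thread is thus either $\mathbf{Left}(b)$, with $b$ realizing $Q$, or $\mathbf{Right}(a')$, with $a'$ a further race.

A *run* chooses a defined thread in each successive race. All runs of a realizer of $\downdownarrows_t^*(Q)$ are finite. We suppress the disjuncts $\mathbf{False}$ needed to meet the strictness conditions of CFP.

Fix $n\ge2$, put $[n]=\{1,\ldots,n\}$, and let $E$ be the unit matrix. By a *ring* we mean a nonzero associative $\mathbb Q$-algebra with $1$. An *implementation* over a ring is a realizability interpretation of a predicate $F$ on it, together with realizers of $F(0)$, of $F(1)$, of closure of $F$ under $+,-,\cdot$, and of

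$$\forall x\in F\ \ (\exists y\in F\ \,xy=yx=1)\big|_{\exists y\ xy=yx=1}. \tag{1}$$

Let $\mathcal K$ be a nonempty class of $n\times n$ matrices over rings. A *generic program for $\mathcal K$ with $t$ threads* is a closed program which, given any implementation and realizers of $F(A(k,l))$ for the entries of any $A\in\mathcal K$ over its ring, returns a realizer of

$$\downdownarrows_t^*(\exists B\in F^{n\times n}\ \,BA=E). \tag{2}$$

Membership in $\mathcal K$ is a promise and carries no computational content.

*Remark.* For constructive fields, (1) follows from the restricted apartness lemma of [2, Sect. 4.1] and closure under division. The proof of Gaussian elimination in [2] uses an apartness witness only to divide. Reading "apart from $0$" as "has an inverse in $F$" therefore makes its extracted program generic.

## 3. Race trees

*Expressions* are built from variables $x_{kl}$, for $k,l\in[n]$, and $0,1$ by $+,-,\cdot$ and ${}^{-1}$. An expression $e$ is *defined at* a matrix $A$ if its evaluation at $x_{kl}=A(k,l)$ inverts only units. Its value is then written $e(A)$.

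A *race tree* is a finitely branching rooted tree in which every node $v$ carries a finite set $T(v)$ of expressions. The set is empty at the root and increases along branches. Each leaf $v$ also carries an $n\times n$ matrix $B_v$ with entries in $T(v)$. A matrix $A$ *reaches* $v$ if all members of $T(v)$ are defined at $A$. The tree *inverts* $A$ if

1. every inner node reached by $A$ has a child reached by $A$;
2. there is no infinite branch all of whose nodes are reached by $A$;
3. $B_v(A)A=E$ at every leaf $v$ reached by $A$.

**Lemma 1.** *Every generic program for $\mathcal K$ has a race tree that inverts all members of $\mathcal K$ and in which each node is reached by some member of $\mathcal K$. The branches reached by $A\in\mathcal K$ are the runs of the program on $A$ under a suitable implementation. An inner node has at most as many children as the corresponding race has threads.*

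*Proof.* Code expressions by numerals. Given $A$, let the code of $e$ realize $F(r)$ exactly if $e$ is defined at $A$ and $e(A)=r$. The entries of $A$ and the ring operations then have realizers independent of $A$.

For a set $S$ of expressions, let $\iota_S\in D$ map the code of $e$ to that of $e^{-1}$ if $e^{-1}\in S$, and everything else to $\bot$. This function is continuous, since numerals are compact and maximal, and it depends continuously on $S$. If $S(A)$ is the set of expressions defined at $A$, then $\iota_{S(A)}$ realizes (1).

Let $m(S)$ be the value of the program on these data with $\iota_S$ as inversion routine. Unfold it into a tree whose nodes are sequences of thread indices. A thread $\mathbf{Right}(\mathbf{Amb}(\ldots))$ gives an inner node, a thread $\mathbf{Left}(b)$ with $b$ a complete matrix of codes gives a leaf, and other threads are omitted. By monotonicity all these trees are subtrees of the one obtained from the set of all expressions. For a node $v$ of this largest tree, let $\mathcal S_v$ consist of the sets $S$ whose tree contains $v$. It is upward closed, and by continuity each member contains a finite member.

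We show that the finite members of $\mathcal S_v$ are closed under intersection, which is an instance of Berry's stability [5]. Let $S,S'$ be two of them. By following the path to $v$ one obtains a program $N$ such that $N\,\iota_{S''}$ is defined exactly if $S''\in\mathcal S_v$. Write an inversion routine $J[u,u']$ that answers at once on $S\cap S'$, after evaluating $u$ on $S\setminus S'$, and after evaluating $u'$ on $S'\setminus S$, and that diverges otherwise. Then $N\,J[u,u']$ terminates both for $(u,u')=(\mathbf{Nil},\bot)$ and for $(\bot,\mathbf{Nil})$. If its deterministic reduction ever demanded $u$ or $u'$, the first such demand would make one of these instances diverge. Hence $N\,J[\bot,\bot]$ terminates, that is, $S\cap S'\in\mathcal S_v$.

Thus $\mathcal S_v$ has a finite least member $T(v)$, and $v$ occurs in the unfolding of $m(S(A))$ exactly if $A$ reaches $v$. For $A\in\mathcal K$ the element $m(S(A))$ realizes (2), which gives conditions 1–3. Finally, empty the set at the root, add the output expressions to the set at each leaf, and delete the nodes reached by no member of $\mathcal K$. None of this changes the nodes reached by members of $\mathcal K$. ∎

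## 4. Block matrices

A *real block matrix* is an $n\times n$ matrix over $M_d(\mathbb R)$ for some $d\ge1$. Let $W_d$ be the space of $n\times n$ matrices over $M_d(\mathbb C)$, and call the members of $W_1$ *scalar*. The usual embedding $M_d(\mathbb C)\to M_{2d}(\mathbb R)$ preserves and reflects invertibility, of entries as well as of submatrices. We may therefore use complex block matrices in lower bounds for real ones.

The direct sum $A\oplus A'$ has the entries $\operatorname{diag}(A(k,l),A'(k,l))$. An expression is defined at $A\oplus A'$ exactly if it is defined at both summands. Likewise, a submatrix of $A\oplus A'$ is invertible exactly if it is so in both summands.

### 4.1. Pivots

We number columns in the order of their elimination. For $I\subseteq[n]$ with $|I|=j$, let $A_I$ be the submatrix with rows $I$ and columns $1,\ldots,j$. If $A_I$ is invertible and $i\notin I$, the *pivot candidate*

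$$A(i,j+1)-A(i,[j])\,A_I^{-1}\,A(I,j+1)$$

is the entry in row $i$ and column $j+1$ after elimination with the pivot rows $I$. It is a quasideterminant in the sense of [10], and it is a unit exactly if $A_{I\cup\{i\}}$ is invertible. For $I=\emptyset$ it is $A(i,1)$.

A *segment* of length $j$ is a family $I_1\subset\cdots\subset I_j$ of subsets of $[n]$ with $|I_k|=k$. A *chain* is a segment of length $n$. A segment of length $j$ lies in $(n-j)!$ chains. A segment is *feasible* for $A$ if all its $A_{I_k}$ are invertible. We call $A$

- *field-like* if it is invertible and every candidate following a feasible segment is zero or a unit;
- *eliminable* if every feasible segment, including the empty one, extends to a feasible chain;
- *decomposable* if some chain is feasible.

Each property implies the next. For the first implication, note that if all candidates were zero, a column would be a right linear combination of the preceding ones.

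Invertible matrices over skew fields are field-like. The eliminable matrices are those on which the program of [2] succeeds whichever threads win. The decomposable ones are those with a decomposition $PA=LU$, where $P$ permutes rows and the triangular factors have units on their diagonals.

### 4.2. Domains

For a finite set $T$ of expressions, let $\operatorname{dom}T$ consist of the complex block matrices at which all members of $T$ are defined. For every $d$ there is a polynomial $h$ with rational coefficients such that

$$\operatorname{dom}T\cap W_d=\{h\ne0\}, \tag{3}$$

and the entries of the values are polynomials divided by powers of $h$. This follows by induction on expressions. For the ring operations one multiplies the polynomials. If $\det e=g/h^m$, one takes $gh$ for $e^{-1}$ and uses Cramer's rule.

For nonempty $I$ and $X\in W_d$, put $\delta_I(X)=\det X_I$. These polynomials are irreducible and pairwise non-associated. Let $\mathcal G$ be the class of complex block matrices at which none of them vanishes. Its members are eliminable, and it is dense in each $W_d$.

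We call $T$ *tame* if $\mathcal G\subseteq\operatorname{dom}T$. We say that $T$ *needs* a nonempty set $I$ if there is a complex block matrix $A\notin\operatorname{dom}T$ with $A_J$ invertible for all $J\ne I$. Such an $A$ is a *witness*. Let $U(T)$ be the family of sets needed by $T$. It grows with $T$. If $T$ is not tame, it needs every nonempty $I$.

**Lemma 2.** *Let $T$ be tame.*

*(a) If $A_I$ is invertible for all $I\in U(T)$, then $A\in\operatorname{dom}T$.*

*(b) If $a$ is scalar and $a_I$ is singular for some $I\in U(T)$, then $a\notin\operatorname{dom}T$.*

*Proof.* The polynomial $h$ in (3) has no zero in $\mathcal G$. By the Nullstellensatz, its irreducible factors are among the $\delta_I$. If $\delta_I$ divides $h$, then a point at which $\delta_I$ vanishes and no other $\delta_J$ does witnesses $I\in U(T)$. This proves (a).

For (b), take a witness for $I$, say in $W_d$. It is a zero of the polynomial $h$ for this $d$, so $\delta_I$ divides $h$. Hence $h(a^{\oplus d})=0$, and $a\notin\operatorname{dom}T$. ∎

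### 4.3. Levels

The *lowest form* of a nonzero polynomial at a point is the nonzero homogeneous part of least degree in its Taylor expansion there. The lowest form of a product is the product of the lowest forms.

The next lemma says that, for suitable block size, no single expression can play the part of a determinant of size two or more.

**Lemma 3.** *Let $a$ be scalar, and let $e$ be an expression with $e(a)=0$ that does not vanish on a whole neighbourhood of $a$ in $W_1$. Then there are $d\ge1$ and a nonzero polynomial $g$ on $W_d$, involving only blocks whose variables occur in $e$, such that:*

*(a) $g(a^{\oplus d})=0$, and $e^{-1}$ is undefined at every zero of $g$.*

*(b) If $L$ is a $c\times c$ matrix of linear forms, $c\ge2$, whose determinant on $W_1$ is irreducible, then the polynomial $\det L(Y)$ on $W_d$ does not divide the lowest form of $g$ at $a^{\oplus d}$.*

*Proof.* Using geometric series for the inverses, expand $e(a+y)$ as a power series in noncommuting variables $y_{kl}$. Substituting matrices $Y_{kl}$ gives the Taylor series of $e$ at the direct powers of $a$. The series is nonzero and has no constant term. Let $p$ be its homogeneous part of least degree, and let $d$ be that degree.

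Let $\tilde p(b_1,\ldots,b_d)$ be the multilinear form on $W_1^d$ obtained by evaluating the $i$-th letter of each word of $p$ at $b_i$. Distinct words give distinct monomials, so $\tilde p\ne0$. Specialize $Y_{kl}$ to the $d\times d$ matrix with $b_i(k,l)$ in position $(i,i+1)$ and zeros elsewhere, taking indices modulo $d$. Then $p(Y)$ is diagonal, and

$$\det p(Y)=\prod_{i=1}^d\tilde p(b_i,b_{i+1},\ldots,b_{i+d-1}),\qquad \det L(Y)=\pm\prod_{i=1}^d\det L(b_i).$$

The first product is nonzero, and each of its irreducible factors has degree at most one in $b_1$. The second has an irreducible factor of degree $c\ge2$ in $b_1$. Therefore, on all of $W_d$, the polynomial $\det p(Y)$ is nonzero and not divisible by $\det L(Y)$.

Write $\det e=g/h^m$ with $h$ as in (3) for $\{e\}$. This gives (a). Since $h(a^{\oplus d})\ne0$, the lowest form of $g$ at $a^{\oplus d}$ is a nonzero constant multiple of $\det p(Y)$, which gives (b). ∎

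For $1\le k\le n$ define a scalar matrix $a^{(k)}$ by $a^{(k)}(i,l)=i^{l-1}$ for $l<k$ and $a^{(k)}(i,l)=0$ otherwise. By Vandermonde's formula, $a^{(k)}_I$ has rank $\min(|I|,k-1)$.

**Lemma 4.** *If $a^{(k)}\notin\operatorname{dom}T$, then $T$ needs a set of size exactly $k$.*

*Proof.* We may assume that $T$ is tame. Put $a=a^{(k)}$ and choose, in a member of $T$, an innermost subexpression $e^{-1}$ that is undefined at $a$. Then $e(a)=0$, while $e$ is invertible throughout $\mathcal G$. Take $d$ and $g$ from Lemma 3.

Since $g$ has no zero in $\mathcal G$, it is a constant times a product of polynomials $\delta_I$. One of these factors vanishes at $a^{\oplus d}$. Its index $I$ satisfies $|I|\ge k$. Moreover, $T$ needs $I$, because $e^{-1}$ is undefined at all zeros of $\delta_I$ in $W_d$.

Put $c=|I|-k+1$ and choose invertible scalar matrices $P,Q$ with $Pa_IQ=\operatorname{diag}(1_{k-1},0_c)$. Let $L$ be the lower right $c\times c$ corner of $Py_IQ$. Taking a Schur complement shows that the lowest form of $\delta_I$ at $a^{\oplus d}$ is a nonzero constant multiple of $\det L(Y)$. Hence $\det L(Y)$ divides the lowest form of $g$. The entries of $L$ are linearly independent linear forms, so its determinant on $W_1$ is irreducible. Lemma 3(b) forces $c=1$. ∎

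**Lemma 5.** *Let $T$ be tame.*

*(a) If $T$ needs a set of size $j$, then it needs a set of each size $1,\ldots,j$.*

*(b) Suppose $T$ contains the entries of a matrix $B$ of expressions with $B(a)a=E$ for all scalar $a\in\mathcal G$. Then $T$ needs a set of each size $1,\ldots,n$.*

*Proof.* In (a), Lemma 2(b) gives $a^{(k)}\notin\operatorname{dom}T$ for $k\le j$. In (b), if some $a^{(k)}$ were in $\operatorname{dom}T$, continuity would give $B(a^{(k)})a^{(k)}=E$, although $a^{(k)}$ is singular. In both cases Lemma 4 applies. ∎

## 5. Gaussian elimination

In each lower bound we work with the tree provided by Lemma 1. We apply the words "tame" and "needs", and the notations $U$ and $\operatorname{dom}$, to a node $v$ by way of $T(v)$.

### 5.1. Successive races

Call a sequence $t_1,\ldots,t_r$ of positive integers *sufficient* if there are integers $0=j_0\le j_1\le\cdots\le j_r=n$ with

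$$t_i\ \ge\ \frac{(n-j_{i-1})!}{(n-j_i)!}\qquad(1\le i\le r). \tag{4}$$

**Theorem 6 (Optimality of concurrent elimination).** *Every generic program for the eliminable real block matrices has a run whose sequence of race sizes is sufficient. Conversely, for every sufficient sequence there is a generic program for all eliminable matrices whose runs have $r$ races, the $i$-th with at most $t_i$ threads.*

*Proof.* We begin with the construction. Before race $i$ the program has eliminated $j_{i-1}$ columns. It starts one thread for each ordered choice of the next $j_i-j_{i-1}$ pivot rows. The number of threads is the quotient in (4). A thread performs the corresponding elimination steps, waiting for each inversion, and so terminates exactly if its segment is feasible. Since the input is eliminable, some thread terminates, and the computation can continue from any that does.

The lower bound rests on the following fact.

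**Claim.** *If $C$ is a chain and $v$ is an inner node with $U(v)\subseteq C$, then $v$ has a child $w$ with $U(w)\subseteq C$.*

Otherwise each child $w$ needs a set outside $C$. Let $A^w$ be a witness for that set. Let $P$ be the permutation matrix for which $P_I$, with $I\neq\emptyset$, is invertible exactly if $I\in C$, and put

$$A=P\oplus\bigoplus_wA^w.$$

The nonempty $I$ with $A_I$ invertible are again exactly the members of $C$. Hence $A$ is eliminable. As $n\ge2$, some nonempty set lies outside $C$, so $v$ is tame, and $A$ reaches $v$ by Lemma 2(a). But $A$ reaches no child of $v$. This contradiction proves the Claim.

Call a node *straight* if the sets it needs lie in a chain. A straight node $v$ is tame, and by Lemma 5(a) the family $U(v)$ is a segment. Let $j(v)$ be its length. The root is straight, with length $0$.

Let $v$ be a straight inner node. By the Claim it has a straight child, and we choose one, $v'$, with $j(v')$ least. Then $j(v')\ge j(v)$. Each of the $(n-j(v))!$ chains containing $U(v)$ contains $U(w)$ for some straight child $w$. Each such $U(w)$ lies in at most $(n-j(v'))!$ chains. Hence $v$ has at least $(n-j(v))!/(n-j(v'))!$ children.

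Repeat this choice, starting at the root. All nodes of the resulting branch are reached by every member of $\mathcal G$, so the branch ends at a leaf. By Lemma 5(b) that leaf has length $n$. The lengths along the branch satisfy (4). ∎

**Corollary 7.** *For generic programs for the eliminable real block matrices, the least number of threads is $n$. If only one race is allowed, it is $n!$. A program with $n$ threads has a run of at least $n-\lceil\sqrt n\rceil$ races.*

*Proof.* The first quotient in (4) with $j_i>0$ is at least $n$, and the product of all quotients is $n!$. If $m=n-j_{i-1}>\lceil\sqrt n\rceil$, then $m(m-1)>n$, so $t_i\le n$ forces $j_i\le j_{i-1}+1$. ∎

### 5.2. Backtracking

For a decomposable matrix a feasible segment may be a dead end. A program can cope with this by remembering alternatives, but only with exponentially many threads.

**Theorem 8.** *Every generic program for the decomposable real block matrices needs at least $\binom n{\lfloor n/2\rfloor}$ threads. There is one with $2^n-1$ threads.*

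*Proof.* Put $k=\lfloor n/2\rfloor$ and suppose all nodes have fewer than $\binom nk$ children. Call a node *low* if it needs no set of size $k$. The root is low. A low node $v$ is tame, and by Lemma 5(b) it is not a leaf.

Suppose $v$ has no low child. For each child $w$ choose a needed set $I_w$ of size $k$ and a witness $A^w$. In $A=\bigoplus_wA^w$, the submatrix $A_J$ is invertible for every $J$ other than the $I_w$. Some set of size $k$ differs from all $I_w$, and any chain through it is feasible. So $A$ is decomposable. It reaches $v$ by Lemma 2(a), but it reaches no child of $v$, which is impossible.

Hence there is an infinite branch of low nodes. Every member of $\mathcal G$ reaches all of them, a contradiction.

For the upper bound, maintain a family $\mathcal I$ of sets $I$ for which $A_I^{-1}$ has been computed, initially $\{\emptyset\}$. Start one thread for each $J\notin\mathcal I$ of the form $I\cup\{i\}$ with $I\in\mathcal I$. The thread picks one such $I$, inverts the pivot candidate, and computes $A_J^{-1}$ by block inversion. It terminates exactly if $A_J$ is invertible. The winner is added to $\mathcal I$. As long as $[n]\notin\mathcal I$, the first member of a feasible chain outside $\mathcal I$ provides a terminating thread. Thus $A^{-1}$ is found within $2^n-1$ races of at most $2^n-1$ threads. ∎

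*Remark.* The matrix $A$ in the lower bound is invertible however many children $v$ has. Hence there is no generic program for the class of all invertible real block matrices.

### 5.3. Field-like matrices

The inputs used so far may have pivot candidates that are neither zero nor invertible. The bound of $n$ threads does not depend on this.

We use two classical facts, both found in [6]. A *transversal* of a square matrix consists of one position in each row and column. By König's theorem, if a $c\times c$ matrix has no transversal of nonzero entries, then $c-1$ rows and columns together cover its nonzero entries. Next, consider a $c\times c$ matrix of distinct variables and zeros with nonzero determinant. It is *fully indecomposable* if it has no $r\times s$ zero submatrix with $r,s\ge1$ and $r+s=c$. By a theorem of Frobenius, this holds exactly if its determinant is irreducible.

Full indecomposability survives when variables are replaced by $d\times d$ blocks of variables and zeros by zero blocks. Indeed, an offending zero submatrix would extend to whole blocks and yield one in the original matrix.

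**Theorem 9.** *The least number of threads of a generic program for the field-like real block matrices is $n$.*

*Proof.* Theorem 6 gives the upper bound. Suppose all nodes have fewer than $n$ children. A node whose domain contains the zero matrix is not a leaf, since the equation $B_v(a)a=E$ would extend by continuity from invertible scalar $a$ to $a=0$.

**Claim.** *If $0\in\operatorname{dom}v$, then $0\in\operatorname{dom}w$ for some child $w$ of $v$.*

The Claim yields an infinite branch whose domains all contain $0$. By (3), a real scalar matrix with algebraically independent entries reaches all its nodes. That matrix is field-like, so we have a contradiction.

Suppose, then, that the Claim fails at $v$. For each child $w$ choose a subexpression $e_w^{-1}$ of a member of $T(w)$ with $e_w(0)=0$.

For $Z\subseteq[n]^2$, let $W_d^Z$ consist of the members of $W_d$ with zero blocks in the positions $Z$. Call $I$ *regular* for $Z$ if $I\times[\,|I|\,]$ has a transversal avoiding $Z$. Let $\mathcal G^Z$ consist of the matrices $A$ in the spaces $W_d^Z$ with $A_I$ invertible for all regular $I$. This class is dense in each $W_d^Z$ and closed under direct sums.

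If $|Z|<n$, all $A\in\mathcal G^Z$ are field-like. They are invertible because $Z$ misses one of $n$ disjoint transversals of $[n]^2$. Let $A_I$ be invertible and $J=I\cup\{i\}$. If $J$ is regular, the candidate is a unit. If not, König's theorem gives $\operatorname{rank}A_J\le|I|d$, so the candidate is zero.

Say that $Z$ *stops* $w$ if $e_w^{-1}$ is undefined at some matrix in $\mathcal G^Z\cap\operatorname{dom}v$. We show:

(∗) If $Z$ does not stop $w$, there is a position $q$ such that every $Z'\supseteq Z\cup\{q\}$ stops $w$.

Replace the variables in the positions $Z$ by $0$ in $e_w$. As $Z$ does not stop $w$, Lemma 3 applies to the resulting expression at $a=0$ and gives a polynomial $g$ on some $W_d^Z$. Let $f$ be an irreducible factor of $g$ with $f(0)=0$. Its zero set is irreducible and meets the Zariski open set $\operatorname{dom}v$, at $0$. It does not meet $\mathcal G^Z\cap\operatorname{dom}v$. Therefore $f$ divides the restriction of some $\delta_I$ to $W_d^Z$, with $I$ regular.

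Permute the corresponding matrix of variables and zeros into block triangular form with fully indecomposable diagonal blocks. By Frobenius' theorem, $f$ is a constant multiple of $\det L(X)$ for one of these diagonal blocks $L$, and the determinant of $L$ on $W_1$ is irreducible. Being homogeneous, $f$ divides the lowest form of $g$ at $0$. By Lemma 3(b), $L$ is a single variable $x_q$. So $g$ vanishes on $W_d^{Z'}$ for every $Z'\supseteq Z\cup\{q\}$, and any member of $\mathcal G^{Z'}\cap W_d$ close enough to $0$ shows that $Z'$ stops $w$. This proves (∗).

Start with $Z=\emptyset$ and apply (∗) as long as some child is not stopped. Each child is treated at most once, so we end with a set $Z$ of size less than $n$ that stops all children. The direct sum of the matrices showing this lies in $\mathcal G^Z\cap\operatorname{dom}v$. It is field-like and reaches $v$, but it reaches no child of $v$. This contradiction proves the Claim. ∎

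## 6. Skew fields

Over skew fields direct sums are not available, and all threads of a race have to be stopped by one solution of a system of equations. We construct such a solution for homogeneous systems.

Two ingredients are borrowed. The passage from homogeneous relations to multilinear forms and twisted rings is that of Artin, Tate and Van den Bergh [1]. Obtaining a field automorphism from a correspondence is standard in difference algebra [8]. We also use Dieudonné's theorem [9] that a linear space of singular $n\times n$ matrices has dimension at most $n(n-1)$.

**Lemma 10.** *Let $f_1,\ldots,f_t$, with $t<n$, be homogeneous polynomials of positive degrees in the noncommuting variables $x_{kl}$, with complex coefficients. Then there are a skew field $H$ with $\mathbb C$ in its centre and an invertible matrix $A$ over $H$ with $f_1(A)=\cdots=f_t(A)=0$.*

*Proof.* Choose $m\ge1$ such that all degrees $d_s$ are at most $m+1$. Let $\tilde f_s$ be the multilinear form of $f_s$, as in Lemma 3, and let $\Phi_s(a_1,\ldots,a_{m+1})$ be $\tilde f_s$ applied to the last $d_s$ arguments.

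Let $\mathbf P$ be the projective space of $W_1$ and $\mathbf{Gr}$ the Grassmannian of subspaces of codimension $t$ in $W_1$. The closed set

$$\Gamma_0=\{(a_1,\ldots,a_m,\Lambda)\in\mathbf P^m\times\mathbf{Gr}\ :\ \Phi_s(a_1,\ldots,a_m,\cdot)\text{ vanishes on }\Lambda\text{ for all }s\}$$

projects onto $\mathbf P^m$, since $t$ linear forms vanish on some subspace of codimension $t$.

For a nonempty irreducible closed $\Gamma\subseteq\Gamma_0$, let $\hat\Gamma$ consist of the tuples $(a_1,\ldots,a_m,\Lambda,a_{m+1})$ that extend a point of $\Gamma$ by a line $a_{m+1}$ in $\Lambda$. It is a projective bundle over $\Gamma$, hence an irreducible projective variety. Let $\alpha(\Gamma)$ and $\beta(\Gamma)$ be its images in $\mathbf P^m$ under $(a_1,\ldots,a_m)$ and $(a_2,\ldots,a_{m+1})$ respectively. Both are closed and irreducible.

Some $\Gamma$ satisfies $\beta(\Gamma)\subseteq\alpha(\Gamma)$, namely a component of $\Gamma_0$ projecting onto $\mathbf P^m$. Choose one of least dimension. If the inclusion were strict, the part of $\Gamma$ lying over $\beta(\Gamma)$ would be a proper closed subset, and one of its components $\Gamma'$ would project onto $\beta(\Gamma)$. Then $\beta(\Gamma')\subseteq\beta(\Gamma)=\alpha(\Gamma')$, contradicting minimality. Hence $\alpha(\Gamma)=\beta(\Gamma)$.

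Let $K$ be the algebraic closure of the function field of $\hat\Gamma$, and let $(a_1,\ldots,a_m,\Lambda,a_{m+1})$ now be the generic point. Both $(a_1,\ldots,a_m)$ and $(a_2,\ldots,a_{m+1})$ are generic points of $\alpha(\Gamma)$. So there is an isomorphism over $\mathbb C$ between the subfields they generate, taking the first to the second. As $K$ has the same finite transcendence degree over both subfields, the isomorphism extends to an automorphism $\sigma$ of $K$.

Represent $a_1$ by a matrix $a$ over $K$. Then $\sigma^{i-1}(a)$ represents $a_i$ for $i\le m+1$. Applying a power of $\sigma^{-1}$ to $\Phi_s=0$ gives

$$\tilde f_s(a,\sigma(a),\ldots,\sigma^{d_s-1}(a))=0.$$

By Dieudonné's theorem, every member of $\mathbf{Gr}$ contains an invertible matrix. Hence the generic $a_{m+1}$ is invertible, and so is $a$.

Let $H=K((z;\sigma))$ be the skew field of Laurent series with $zc=\sigma(c)z$ for $c\in K$. The matrix $A=az$ is invertible, and $f_s(A)=\tilde f_s(a,\sigma(a),\ldots,\sigma^{d_s-1}(a))\,z^{d_s}=0$. ∎

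The $n$ entries of a column show that the hypothesis $t<n$ cannot be weakened.

Call an expression *polynomial* if it is defined at the matrix $(x_{kl})$ over the free algebra $\mathbb Q\langle x_{kl}\rangle$, that is, if it inverts only nonzero constants. Call a generic program *homogeneous* if every polynomial expression inverted in its race tree has a homogeneous polynomial as its value. No condition is placed on the other expressions. The program of [2] is homogeneous.

**Theorem 11.** *The least number of threads of a homogeneous generic program for the invertible matrices over all skew fields of characteristic zero is $n$.*

*Proof.* Concurrent elimination gives the upper bound. Suppose all nodes have fewer than $n$ children, and call a node $v$ *polynomial* if all members of $T(v)$ are. The root is polynomial. A polynomial node is reached by every matrix, including $0$, so it is not a leaf, as in Theorem 9.

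Suppose a polynomial node has no polynomial child. For each child $w$, choose in $T(w)$ an innermost subexpression $e_w^{-1}$ that is not polynomial. The value of $e_w$ in the free algebra is then zero or homogeneous of positive degree. Lemma 10 gives an invertible matrix over a skew field at which all $e_w$ vanish. This matrix reaches the node but none of its children, which is impossible.

Hence there is an infinite branch of polynomial nodes. It is reached by every input, a contradiction. ∎

## 7. Conclusion

Once commutativity is dropped, the races in the program of [2] are needed for termination. For generic programs on the eliminable real block matrices, their sizes cannot be reduced, and replacing monadic concurrency by a single race costs exactly $n!$ threads. The assumption that pivoting never requires backtracking is essential too, since without it the number of threads is exponential.

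These bounds concern one program that works for all block sizes and has no access to transposes, norms or approximations of its inputs. They make no claim about running times on real scalars.

Two questions remain. The bounds in Theorem 8 differ by a factor of order $\sqrt n$. Also, we have not removed the homogeneity assumption from Theorem 11. Theorem 9 does without it, but uses rings with zero divisors.
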